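# An Elementary Proof of the Uniform Confidence Band for Pricing Kernels

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Härdle, Okhrin, and Wang (2015) base their confidence band for the pricing kernel on a Gumbel limit for the maximal studentized error of the empirical pricing kernel (EPK). We give a short, self-contained proof of this limit that uses no strong approximation, no coupling, and no theorem on Gaussian extremes. The setting is theirs: a local cubic fit to i.i.d. option data on a compact interval, a smooth model, pricing errors with a moment of some order above two, and a historical density estimated with negligible error. The option bandwidth may range from $n^{-1/2}$ to the order $(n\log n)^{-1/9}$. The printed statement needs corrections, which we list. In particular, the centering constant changes, and at the upper end of the bandwidth range the bias shifts the limit by an explicit amount. (*JEL*: C14, G13)

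**KEYWORDS:** empirical pricing kernel, confidence band, Gumbel limit, Lindeberg's method, self-normalization

---

The pricing kernel is the ratio of the state price density (SPD) to the historical density (HD), and its shape describes the market's attitude to risk. To decide whether a bump in an estimated kernel is real, one needs a band that covers the whole curve at once. Härdle, Okhrin, and Wang (2015), henceforth HOW, construct such a band from their main result, Theorem 2, which gives the limit law of the maximal studentized error.

Proofs of such results traditionally follow Bickel and Rosenblatt (1973) and rest on two substantial theorems. A strong approximation replaces the empirical process by a Gaussian one. After several further approximations have made that process stationary, an extreme value theorem in the line of Pickands (1969) gives the law of its supremum. HOW take the first part from Claeskens and Van Keilegom (2003) and the second from Bickel and Rosenblatt. Kim and Choi (2026) give a recent example of the same two-stage plan.

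There are other routes. Liu and Wu (2010) work without an embedding in order to cover time series, at the cost of a long argument. Chernozhukov, Chetverikov, and Kato (2014) couple only the suprema, using Stein's method, Strassen's theorem, and maximal inequalities. Their coupling followed by the Gaussian extreme value theorem is the simplest earlier route known to us.

We replace both theorems by short calculations on a finite grid. Lindeberg's replacement method, applied to one explicit function, leads from the data directly to the stationary Gaussian process. For that process, a planar rotation bounds the exceedance probability from above, and splitting by the location of the maximum gives the matching lower bound. Beyond basic facts about normal variables, the only probabilistic result we quote is Bernstein's inequality.

The individual devices have precedents.

- Lindeberg's (1922) method was applied to smooth maxima by Chatterjee (2005). The stability of the exponential weights is used by Chernozhukov, Chetverikov, and Kato (2013).
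- Our upper bound is a discrete form of Rice's upcrossing bound. This bound, coarse grids, and separated blocks are all found in Leadbetter, Lindgren, and Rootzén (1983).
- Our lower bound is close in spirit to the grid arguments of Albin and Choi (2010) and Dieker and Yakir (2014).
- That studentization offsets heavy tails is well known, see Jing, Shao, and Wang (2003). Conditioning on the large observations and bounding their effect on a self-normalized maximum also appears, together with Lindeberg's method, in the preprint arXiv:2612.20356 (2026).

Our contribution is to combine elementary forms of these ideas into a complete proof.

Section 1 defines the estimator. Section 2 states the theorem, compares it with the printed version, and presents the lemmas behind it. Section 3 concludes. The assumptions and all proofs are in the Appendix.

## 1 PRICING KERNEL ESTIMATION

Let $C(x)$ be the price of a European call with strike $x$ and time to maturity $\tau$, and let $r$ be the interest rate. The SPD is $q=e^{r\tau}C''$ (Breeden and Litzenberger 1978). If $p$ denotes the HD, the pricing kernel is $\mathcal K=q/p$. We observe

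$$Y_i=C(X_i)+e_i,\qquad e_i=\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n,$$

where the strikes $X_i$ have density $f$. The band is to hold on a compact interval $E$ of length $|E|>0$.

### 1.1 The EPK and its Standard Error

For a kernel $K$ supported on $[-1,1]$ and a bandwidth $h$, put

$$U_i=\frac{X_i-x}{h},\qquad \mathbf U_i=(1,U_i,U_i^2,U_i^3)^\top,\qquad \mathbf S(x)=\frac1{nh}\sum_iK(U_i)\mathbf U_i\mathbf U_i^\top .$$

The Gaussian quasi-likelihood estimator of HOW is the local cubic least squares fit

$$\hat{\mathbf C}(x)=\mathbf S(x)^{-1}\frac1{nh}\sum_iK(U_i)\mathbf U_iY_i .$$

It estimates $\mathbf C(x)=\{h^jC^{(j)}(x)/j!\}_{j=0}^3$. Its third coordinate is $\sum_iw_iY_i$, where $w_i=(nh)^{-1}K(U_i)(\mathbf S^{-1}\mathbf U_i)_3$. With residuals $\hat e_i=Y_i-\mathbf U_i^\top\hat{\mathbf C}(x)$, the SPD estimator and its sandwich standard error (Carroll, Ruppert, and Welsh 1998) are

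$$\hat q(x)=\frac{2e^{r\tau}}{h^2}\sum_iw_iY_i,\qquad \hat s(x)=\frac{2e^{r\tau}}{h^2}\Big(\sum_iw_i^2\hat e_i^2\Big)^{1/2}.$$

Given an estimator $\hat p$ of the HD, the EPK is $\hat{\mathcal K}=\hat q/\hat p$, with standard error $\hat s/\hat p$. The ratio need not be linearized, because the studentized error satisfies the identity

$$\hat{\mathcal D}\stackrel{\rm def}{=}\frac{\hat{\mathcal K}-\mathcal K}{\hat s/\hat p}=\frac{\hat q-q-\mathcal K(\hat p-p)}{\hat s}. \tag{1}$$

One crude bound controls all the kernel sums that we meet.

**Lemma 1:** *Let $n^{-1/2}\le h\to0$, let $f$ be bounded near $E$, and let $g$ be a Lipschitz function on $\mathbb R$ that vanishes outside $[-1,1]$. Let $(X_i,\zeta_i)$ be i.i.d., with $|\zeta_i|\le M$ and $\mathsf E(\zeta_i^2\mid X_i)\le V$ whenever $X_i$ is near $E$. Here $\zeta_i$, $M$, and $V$ may depend on $n$. Then*

$$\sup_{x\in E}\Big|\sum_i\big[g(U_i)\zeta_i-\mathsf E\{g(U_i)\zeta_i\}\big]\Big|=O_p\big(\sqrt{nhV\log n}+M\log n\big).$$

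## 2 THE LIMIT THEOREM AND THE CONFIDENCE BAND

Let $\mathbf L=[\int t^{i+j}K(t)\,dt]_{i,j=0}^3$ and write $\|\cdot\|$ for the $L^2$ norm. Define

$$\psi(t)=K(t)\{\mathbf L^{-1}(1,t,t^2,t^3)^\top\}_3,\qquad \phi=\psi/\|\psi\|,\qquad R=\|\phi'\|^2 .$$

Integration by parts shows that $R$ is the constant denoted by the same letter in HOW. The asymptotic standard deviation of $\hat q$ and the normalizing constants are

$$s(x)=\frac{2e^{r\tau}\sigma(x)\|\psi\|}{\{nh^5f(x)\}^{1/2}},\qquad a_n=(-2\log h)^{1/2},\qquad c_n=a_n+\frac1{a_n}\log\frac{|E|\sqrt R}{2\pi}.$$

The bias enters through $\gamma=\lim a_n(nh^9)^{1/2}$ and

$$b(x)=\gamma\,\frac{f(x)^{1/2}C^{(4)}(x)}{24\,\sigma(x)}\int t^4\phi(t)\,dt,\qquad \Lambda=\frac1{|E|}\int_E\cosh b(x)\,dx .$$

**Theorem 1:** *Assume (B1)–(B5) of the Appendix: $h\ge n^{-1/2}$ and $\gamma<\infty$, the kernel and the model are smooth, the data are i.i.d. with $\mathsf E|\varepsilon_1|^\lambda<\infty$ for some $\lambda>2$, and the error of $\hat p$ is negligible.*

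*(a) For every real $z$,*

$$\mathrm P\Big[a_n\Big\{\sup_{x\in E}|\hat{\mathcal D}(x)|-c_n\Big\}<z\Big]\longrightarrow\exp(-2\Lambda e^{-z}).$$

*In particular, if $nh^9\log n\to0$, the limit is $\exp(-2e^{-z})$.*

*(b) Suppose also that $nh\ge n^{2/\lambda+\eta}$ for some $\eta>0$. Then (a) remains true when $\hat s$ is replaced by any $\tilde s$ with $\sup_E|\tilde s/s-1|=o_p(1/\log n)$.*

Put $x_\alpha=-\log\{-\tfrac12\log(1-\alpha)\}$. By the theorem, the band

$$\hat{\mathcal K}(x)\pm(c_n+x_\alpha/a_n)\,\hat s(x)/\hat p(x),\qquad x\in E,$$

has asymptotic coverage $(1-\alpha)^\Lambda$. This equals $1-\alpha$ when $nh^9\log n\to0$.

### 2.1 Relation to the Printed Statement

Part (a) is Theorem 2 of HOW, with the following corrections and clarifications.

1. *Centering.* The printed centering contains $x_\alpha$, which belongs only in the band, and it has $R$ in place of $|E|\sqrt R$. Our constant agrees with the classical one, see Theorem 2.1 of Liu and Wu (2010).

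2. *Bandwidth.* Assumption (A1) of HOW treats $h=O\{(n\log n)^{-1/9}\}$ as undersmoothing. Along subsequences, this is the condition $\gamma<\infty$. For a symmetric probability kernel, $\int t^4\psi$ is the covariance of $t^2$ and $t^4$ under $K$ divided by the variance of $t^2$, so it is positive. Hence $\Lambda>1$ when $\gamma>0$, unless $q$ is affine on $E$, and the standard limit requires $o$ in place of $O$. As printed, (A1) gives no effective lower bound on $h$. Ours is weaker than $nh^5\to\infty$, without which $s(x)$ does not tend to zero.

3. *Variance.* Displays (16)–(18) of HOW interchange the two matrices of the sandwich and average over trading days. Part (a) uses the sandwich estimator that they cite, computed from the same sample as $\hat q$. Part (b) covers other sufficiently accurate estimators, pooled or not.

4. *Historical density.* Assumption (B5) is the negligibility of $\hat p-p$ on which HOW rely at their display (26). It holds for the bandwidth they suggest, as we check in the Appendix. It does not follow from their (A6), which allows the bias of $\hat p$ to decay arbitrarily slowly.

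5. *Design.* We make explicit that $E$ is an interval and that the strike density is positive and regular near $E$.

An extra condition in (b) cannot be avoided. Take symmetric errors with $\mathrm P(|\varepsilon_1|>y)\asymp y^{-\lambda'}$, where $2<\lambda'<9/4$. Among the strikes in the middle half of $E$, the largest error has order $n^{1/\lambda'}$, while $\sqrt{nh}\le n^{4/9}$. By (7) below, this error contributes a positive power of $n$ to $(\hat q-q)/s$ at a suitable $x$. Its sign is independent of the other terms, so with probability at least one half they do not reduce it.

The limit therefore fails for such errors if one divides by $s$, although it holds with $\hat s$. A proof that begins by replacing the estimated variance with the true one, as that of HOW does, cannot reach every $\lambda>2$.

### 2.2 The Gaussian Maximum

Let $W$ be a two-sided Brownian motion and put

$$G(t)=\int\phi(y-t)\,dW(y),\qquad \rho(t)=\mathsf E\{G(0)G(t)\},\qquad \mu(v)=\frac{\sqrt R}{2\pi}e^{-v^2/2}.$$

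The process $G$ is stationary with unit variance. Its restrictions to sets at mutual distance at least 2 are independent. We only need $G(x/h)$ on the grid $\Gamma=E\cap n^{-2}\mathbb Z$. Accordingly, $\max_JG$ and $\min_JG$ are taken over $J\cap d_0\mathbb Z$, where $d_0=1/(n^2h)$.

**Lemma 2:** *Assume (B1) and (B2). Let $J=J_n$ be intervals of fixed length $\ell>0$. Let $v,v'\to\infty$ with $v^2-v'^2=O(1)$ and $vd_0\to0$. Then*

$$\mathrm P\big(\max_JG>v\ \text{ or }\ \min_JG<-v'\big)\sim\ell\{\mu(v)+\mu(v')\}.$$

**Lemma 3:** *Assume (B1), (B2), and (B4). If $u=c_n+\{z+o(1)\}/a_n$, then*

$$\mathrm P\Big\{\max_{x\in\Gamma}|G(x/h)+b(x)/a_n|\le u\Big\}\longrightarrow\exp(-2\Lambda e^{-z}).$$

### 2.3 From the Data to the Gaussian Process

The last lemma allows a small mismatch of covariances, which removes the need for intermediate Gaussian processes. Inequalities between vectors are read coordinatewise.

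**Lemma 4:** *Let $\mathbf Z$ be a sum of $k$ i.i.d. centered random vectors in $\mathbb R^N$ whose coordinates are bounded by $\kappa$. Let $\mathbf G$ be a centered Gaussian vector with unit variances whose covariances differ from those of $\mathbf Z$ by at most $\Delta$. Suppose that $N=O(n^2)$ and $\kappa+\Delta+1/k=O(n^{-\eta})$ for some $\eta>0$. Then, with $\delta_n=1/\log n$ and uniformly in $\mathbf v\in\mathbb R^N$,*

$$\mathrm P(\mathbf G\le\mathbf v-2\delta_n)-o(1)\le\mathrm P(\mathbf Z\le\mathbf v)\le\mathrm P(\mathbf G\le\mathbf v+2\delta_n)+o(1).$$

## 3 CONCLUSIONS

For independent option data, the corrected limit theorem behind the EPK band follows from Bernstein's inequality, one Lindeberg replacement, and a direct count of Gaussian exceedances. The same argument gives the loss of coverage at the borderline bandwidth. It also shows that the sandwich standard error makes any error moment above two sufficient. We have not treated the bootstrap, implied volatility, or dependent data variants in HOW.

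## 4 APPENDIX

**Assumptions:**

**(B1)** $n^{-1/2}\le h\to0$ and $a_n(nh^9)^{1/2}\to\gamma\in[0,\infty)$.

**(B2)** $K\in C^1[-1,1]$ is symmetric and vanishes at $\pm1$ and outside $[-1,1]$. The matrix $\mathbf L$ is invertible, as it is whenever $K$ is a probability density.

**(B3)** The pairs $(X_i,\varepsilon_i)$ are i.i.d., and $\varepsilon_i$ is independent of $X_i$. Moreover $\mathsf E\varepsilon_1=0$, $\mathsf E\varepsilon_1^2=1$, and $\mathsf E|\varepsilon_1|^\lambda<\infty$ for some $\lambda>2$.

**(B4)** On a neighborhood of $E$, the function $C$ has four continuous derivatives, and $\sigma$ and $f$ are positive and Lipschitz.

**(B5)** $\inf_Ep>0$ and $\{1+(nh^5\log n)^{1/2}\}\sup_E|\hat p-p|=o_p(1)$.

By (B1), $nh\ge n^{1/2}$, $h=O(n^{-1/9})$, and $a_n^2\asymp\log n$. The moment condition in (B3) is what (A4) of HOW requires for the Gaussian quasi-likelihood.

To check (B5) in the setting of HOW, let $p$ be positive and twice continuously differentiable near $E$. Let $\hat p$ be the kernel density estimator from $n_p$ i.i.d. observations, with $n=O(n_p)$, a probability kernel as in (B2), and a bandwidth of exact order $n_p^{-1/5}$. Lemma 1 and Taylor's formula give $\sup_E|\hat p-p|=O_p(n_p^{-2/5}\sqrt{\log n_p})$. This suffices because $(nh^5)^{1/2}=O(n^{2/9})$.

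Below, $c$ denotes positive constants that do not depend on $n$, and $\bar\Phi$ is the standard normal tail function.

### 4.1 Proof of Lemma 1

At a fixed $x$, the summands are independent, centered, and bounded by $cM$, and their total variance is at most $cnhV$. By Bernstein's inequality, their sum exceeds $y$ in absolute value with probability at most

$$2\exp\{-cy^2/(nhV+My)\}.$$

This is at most $2n^{-3}$ when $y$ is a large multiple of the claimed bound. Take a union bound over the $O(n^2)$ points of $\Gamma$. Moving $x$ to its nearest grid point changes the sum by at most $cnM\cdot n^{-2}/h\le cM$. ∎

### 4.2 Proof of Lemma 2

The function $\phi$ is Lipschitz with compact support, so $\{\phi(\cdot-t)-\phi\}/t\to-\phi'$ in $L^2$ as $t\to0$. Hence

$$\{G(t)-G(0)\}/t\to G'\sim\mathrm N(0,R)\ \text{ in }L^2,\qquad 1-\rho(t)\sim Rt^2/2, \tag{2}$$

with $R>0$. No nontrivial translate of $\phi$ equals $\pm\phi$, so $|\rho(t)|<1$ for $t\ne0$. Since $\rho$ is continuous with compact support, it follows that

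$$1-\rho(t)\ge ct^2\quad(|t|\le\ell),\qquad \rho_*\stackrel{\rm def}{=}\max_t\{-\rho(t)\}<1. \tag{3}$$

*Upper bound.* Let $\vartheta=\arccos\rho(d_0)$, so that $\vartheta\sim d_0\sqrt R$ by (2). Represent $G(0)$ and $G(d_0)$ as projections of a standard normal vector in the plane onto two directions at angle $\vartheta$.

The event $\{G(0)\le v<G(d_0)\}$ requires this vector to have length above $v$, which has probability $e^{-v^2/2}$. Given the length, it requires the uniformly distributed angle to lie in a certain arc but not in the same arc rotated by $\vartheta$. This has probability at most $\vartheta/2\pi$.

An exceedance in $J$ occurs either at the first lattice point or through one of at most $\ell/d_0$ such upcrossings. Therefore

$$\mathrm P(\max_JG>v)\le\bar\Phi(v)+\frac{\ell}{d_0}\frac{\vartheta}{2\pi}e^{-v^2/2}\sim\ell\mu(v).$$

Adding the same bound for $-G$ and $v'$ gives the upper half of the lemma.

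*Lower bound.* Fix $\delta>0$ and choose a multiple $d$ of $d_0$ with $vd\to\delta$. The coarse grid $J'=J\cap d\mathbb Z$ has $\{1+o(1)\}\ell v/\delta$ points. For integers $k$ with $0<|k|\le\ell/d$, put

$$V_k=G(kd)-\rho(kd)G(0),\qquad A_k=\big[V_k<v\{1-\rho(kd)\}\big].$$

The family $(V_k)$ is independent of $G(0)$. If $G(0)>v$ and all $A_k$ occur, then $G(kd)<G(0)$ for all these $k$. By stationarity, each point of $J'$ is thus the strict maximizer over $J'$, with a value above $v$, with probability at least $\bar\Phi(v)\mathrm P(\bigcap_kA_k)$. These events are disjoint, so

$$\mathrm P(\max_{J'}G>v)\ge\{1+o(1)\}\frac{\ell v}{\delta}\,\bar\Phi(v)\,\mathrm P\Big(\bigcap_kA_k\Big).$$

For fixed $k$, (2) gives $V_k/d\to kG'$ in $L^2$ and $v\{1-\rho(kd)\}/d\to k^2\delta R/2$. For all $k$ in the range, $\operatorname{Var}V_k\le2\{1-\rho(kd)\}$, so (3) gives the summable bound

$$\mathrm P(A_k^c)\le\exp[-v^2\{1-\rho(kd)\}/4]\le\exp(-c\delta^2k^2).$$

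We may therefore pass to the limit for $|k|\le k_0$ and then let $k_0\to\infty$:

$$\mathrm P\Big(\bigcap_kA_k\Big)\to\mathrm P\big(kG'<k^2\delta R/2\text{ for all }k\ne0\big)=\mathrm P(|G'|<\delta R/2).$$

Since $v\bar\Phi(v)\sim e^{-v^2/2}/\sqrt{2\pi}$, we obtain

$$\liminf_n\frac{\mathrm P(\max_{J'}G>v)}{\ell\mu(v)}\ge\sqrt{\frac{2\pi}{R}}\;\frac{\mathrm P(|G'|<\delta R/2)}{\delta}. \tag{4}$$

As $v'\sim v$, the same holds for $-G$ and $v'$ on the same grid. If both exceedances occur on $J'$, then $G(t)-G(t')>v+v'$ for one of $O(v^2)$ pairs of points. By (3), this has probability at most

$$O(v^2)\exp\Big\{-\frac{(v+v')^2}{4(1+\rho_*)}\Big\}=o\{\mu(v)\}.$$

The two lower bounds may thus be added. The right side of (4) tends to 1 as $\delta\to0$, which completes the proof. ∎

### 4.3 Proof of Lemma 3

By the definition of $c_n$, uniformly for bounded $y$,

$$\mu(u+y/a_n)\sim he^{-z-y}/|E| .$$

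Fix $\ell$. Divide $E/h$ into blocks $J_j$ of length $\ell$, each followed by a gap of length 2, and a remainder shorter than $\ell+2$. Choose $x_j\in hJ_j$. By uniform continuity, $b(ht)=b(x_j)+o(1)$ on $J_j$, uniformly in $j$.

Lemma 2 holds for arbitrary sequences of intervals and admissible levels, so it applies uniformly over the blocks. The probability that $|G(t)+b(ht)/a_n|>u$ at some lattice point of $J_j$ is therefore

$$P_j\sim2\ell he^{-z}|E|^{-1}\cosh b(x_j).$$

Thus $\max_jP_j\to0$ and, by Riemann summation, $\sum_jP_j\to2\Lambda e^{-z}\ell/(\ell+2)$. The blocks are independent, so the probability of no exceedance in any block is

$$\prod_j(1-P_j)\to\exp\{-2\Lambda e^{-z}\ell/(\ell+2)\}.$$

By Lemma 2 again, each gap contains an exceedance with probability at most $ch$, where $c$ does not depend on $\ell$. The gaps and the remainder together contribute at most $c/\ell+o(1)$. Let $\ell\to\infty$. ∎

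### 4.4 Proof of Lemma 4

Put $\beta=\log^3n$ and

$$T(\mathbf y)=\sum_{j=1}^Ne^{\beta(y_j-v_j)},\qquad F=e^{-T},\qquad \nu_j(\mathbf y)=\frac{e^{\beta(y_j-v_j)}}{T(\mathbf y)}.$$

Since $\beta\delta_n=\log^2n$ and $N=O(n^2)$, we have, uniformly in $\mathbf y$ and $\mathbf v$,

$$\mathbf 1(\mathbf y\le\mathbf v-\delta_n)-o(1)\le F(\mathbf y)\le\mathbf 1(\mathbf y\le\mathbf v+\delta_n)+o(1).$$

After shifting $\mathbf v$ by $\pm\delta_n$, it suffices to show that $\mathsf EF(\mathbf Z)-\mathsf EF(\mathbf G)\to0$ uniformly in $\mathbf v$.

The $l$th derivative of $T$ in a direction $\boldsymbol\xi$ is $\beta^lT\sum_j\nu_j\xi_j^l$. The weights $\nu_j$ sum to one, and $T^le^{-T}$ is bounded. The chain rule and Jensen's inequality therefore give

$$\sum_{j,j'}|\partial_j\partial_{j'}F|\le c\beta^2,\qquad |\partial_{\boldsymbol\xi}^3F|\le c\beta^3\sum_j\nu_j|\xi_j|^3 .$$

Also, if $\max_j|\xi_j|\le\kappa$ and $0\le t\le1$, then $\nu_j(\mathbf y+t\boldsymbol\xi)\le e^{2\beta\kappa}\nu_j(\mathbf y)\le c\nu_j(\mathbf y)$.

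Write $\mathbf G$ as a sum of $k$ independent copies of $\mathbf G/\sqrt k$, independent of the summands of $\mathbf Z$. Exchange the summands one at a time. In one exchange, let $\boldsymbol\xi$ be the old summand, $\boldsymbol\xi^*$ the Gaussian one, and $\mathbf y$ the sum of the others, which is independent of both.

Expand $F(\mathbf y+\boldsymbol\xi)$ and $F(\mathbf y+\boldsymbol\xi^*)$ to second order about $\mathbf y$ and take expectations. The terms of order zero and one agree. The terms of order two differ by at most $c\beta^2\Delta/k$. The two remainders are bounded by

$$c\beta^3\sum_j\mathsf E\nu_j(\mathbf y)\,\mathsf E|\xi_j|^3\le\frac{c\beta^3\kappa(1+\Delta)}k
\qquad\text{and}\qquad
c\beta^3\,\mathsf E\max_j|\xi_j^*|^3\le c\beta^3\Big(\frac{\log n}k\Big)^{3/2},$$

where the last step is the union bound for normal tails. Summing over the $k$ exchanges yields

$$|\mathsf EF(\mathbf Z)-\mathsf EF(\mathbf G)|\le c\beta^3(\Delta+\kappa+k^{-1/2}\log^{3/2}n)\to0. \qquad∎$$

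### 4.5 Proof of Theorem 1

All order symbols are uniform in $x\in E$. We write $O_*$ for any quantity that is $O_p(n^{-\eta})$ for some $\eta>0$. Such a quantity remains $O_*$ when multiplied by a power of $\log n$.

**Step 1: Large errors are sparse.** Fix $\theta\in(1/\lambda,1/2)$ and put $B=(nh)^\theta$. By (B3), the four numbers

$$\frac B{\sqrt{nh}},\qquad nh\,\mathrm P(|\varepsilon_1|>B),\qquad \sqrt{nh}\,\mathsf E\{|\varepsilon_1|\mathbf 1(|\varepsilon_1|>B)\},\qquad \mathsf E\{\varepsilon_1^2\mathbf 1(|\varepsilon_1|>B)\} \tag{5}$$

are bounded by constant multiples of powers of $nh$. The exponents are $\theta-\frac12$, $1-\theta\lambda$, $\frac12+\theta-\theta\lambda$, and $\theta(2-\lambda)$. All are negative, so the four numbers are $O_*$.

Define the set of large errors and the set of points that they affect:

$$I=\{i:|\varepsilon_i|>B\},\qquad H=\{x\in E:|X_i-x|\le h\text{ for some }i\in I\}.$$

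Markov's inequality gives $h|I|=O_*$ and $\max_i|\varepsilon_i|=O_p(n^{1/\lambda})$.

Every window $[x-h,x+h]$ with $x\in E$ lies in one of $O(1/h)$ fixed intervals of length $3h$. Such an interval contains more than $m$ strikes $X_i$ with $i\in I$ with probability at most $\{cnh\,\mathrm P(|\varepsilon_1|>B)\}^{m+1}$. This is $o(h)$ for a large constant $m$. Hence, with probability tending to one, no window contains more than $m$ of these strikes.

**Step 2: Reduction to a kernel sum.** Let $\tilde e_i=e_i\mathbf 1(i\notin I)$. Apply Lemma 1 to $\zeta_i=1$, $\tilde e_i^2$, and $\tilde e_i$, with $(M,V)$ equal to $(1,1)$, $(cB^2,cB^2)$, and $(cB,c)$ respectively. Computing the means by (B4) and (5), we get, for every $g$ as in that lemma,

$$\begin{gathered}
\frac1{nh}\sum_ig(U_i)=f(x)\int g+O_*,\qquad \frac1{nh}\sum_ig(U_i)\tilde e_i^2=f(x)\sigma^2(x)\int g+O_*,\\
\frac1{\sqrt{nh}}\sum_ig(U_i)\tilde e_i=O_p(\sqrt{\log n}).
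\end{gathered} \tag{6}$$

In particular $\mathbf S^{-1}=\mathbf L^{-1}/f+O_*$. The normalized weights therefore have the form

$$\omega_i\stackrel{\rm def}{=}\frac{2e^{r\tau}w_i}{h^2s(x)}=\frac{\phi(U_i)+\sum_{j=0}^3r_j(x)U_i^jK(U_i)}{\sigma(x)\sqrt{nhf(x)}},\qquad r_j=O_*. \tag{7}$$

Define

$$Z(x)=\frac{\sum_i\phi(U_i)\tilde e_i}{\sigma(x)\sqrt{nhf(x)}}.$$

By (6) and (7), $Z=O_p(\sqrt{\log n})$ and

$$\sum_i\omega_i\tilde e_i=Z+O_*,\qquad \sum_i\omega_i^2\tilde e_i^2=1+O_*,\qquad \sum_i\omega_i^2=O_p(1). \tag{8}$$

For $|U_i|\le1$, Taylor's formula gives

$$C(X_i)=\mathbf U_i^\top\mathbf C(x)+h^4U_i^4\{C^{(4)}(x)/24+o(1)\}.$$

The fit reproduces the cubic part exactly. By (6), (7), and (B1), the remainder contributes $\{b(x)+o_p(1)\}/a_n$ to $(\hat q-q)/s$. By (B5), $\mathcal K(\hat p-p)/s=o_p(1/a_n)$, and $\hat p>0$ on $E$ with probability tending to one.

The same expansion, together with (6) and Step 1, shows that

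$$\hat{\mathbf C}-\mathbf C=O_p\Big(h^4+\sqrt{\frac{\log n}{nh}}+\frac{m\,n^{1/\lambda}}{nh}\Big)=O_* .$$

Hence $\hat e_i-e_i=O_*$, uniformly over the $i$ with $|U_i|\le1$. The triangle inequality in $\ell^2$ and (8) then give $\hat s/s=(\sum_i\omega_i^2e_i^2)^{1/2}+O_*$. Substituting into (1) and using (8) once more,

$$\hat{\mathcal D}=\frac{Z+b/a_n+o_p(1/a_n)+\sum_{i\in I}\omega_ie_i}{\big(1+\sum_{i\in I}\omega_i^2e_i^2\big)^{1/2}+O_*}. \tag{9}$$

Outside $H$, both sums over $I$ vanish. On $H$, with probability tending to one, they have at most $m$ nonzero terms. In that case the Cauchy–Schwarz inequality gives $|\sum_I\omega_ie_i|\le(m\sum_I\omega_i^2e_i^2)^{1/2}$. Consequently

$$\hat{\mathcal D}=Z+b/a_n+o_p(1/a_n)\ \text{ on }E\setminus H,\qquad |\hat{\mathcal D}|\le|Z|+\sqrt m+o_p(1)\ \text{ on }H. \tag{10}$$

**Step 3: The maximum of $Z$.** Condition on $I$ and on $(X_i,\varepsilon_i)_{i\in I}$, which fixes $H$. By Step 1, we may assume that $h|I|\le n^{-\eta}$ for a small $\eta>0$. The conditional bounds below are uniform over such values of the conditioning variables.

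Conditionally, $Z$ is a sum of $k=n-|I|$ i.i.d. terms bounded by $cB/\sqrt{nh}$. In each term the strike has density $f$, and the independent error has the law of $\varepsilon_1$ given $|\varepsilon_1|\le B$. By (5), the conditional mean $\bar Z(x)$ of $Z(x)$ is $O_*$. The conditional covariance of $Z(x)$ and $Z(x')$ is

$$\frac kn\,\mathsf E\big(\varepsilon_1^2\,\big|\,|\varepsilon_1|\le B\big)\int\phi(t)\,\phi\Big(t+\frac{x-x'}h\Big)\frac{(\sigma^2f)(x+ht)}{\sigma(x)\sigma(x')\sqrt{f(x)f(x')}}\,dt-\frac{\bar Z(x)\bar Z(x')}k .$$

Wherever the integrand is nonzero, its last factor is $1+O(h)$. The covariance therefore equals $\rho\{(x-x')/h\}+O_*$.

Thus Lemma 4 applies to the vectors with coordinates $\pm\{Z(x)-\bar Z(x)\}$ and $\pm G(x/h)$, where $x$ runs over any subset of $\Gamma$. The function $Z$ has Lipschitz constant at most $cn/h\le cn^{3/2}$, and $b$ is uniformly continuous. So passing from $E$ to $\Gamma$ costs $o(1/a_n)$, as do the mean $\bar Z$ and the shift $2\delta_n$. Lemmas 3 and 4 give

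$$\mathrm P\Big(\sup_E|Z+b/a_n|\le c_n+z/a_n\Big)\to\exp(-2\Lambda e^{-z}). \tag{11}$$

Next apply Lemma 4 to the grid points within $2h$ of some $X_i$ with $i\in I$. After division by $h$, they lie in $|I|$ intervals of length 4. By Lemma 2, for every constant $y>0$,

$$\mathrm P\Big(\sup_H|Z|>a_n-y\Big)\le c|I|\,\mu(a_n-y-1)+o(1)\le c\,h|I|\,e^{(y+1)a_n}+o(1)\to0, \tag{12}$$

because $a_n=O(\sqrt{\log n})$. Averaging over the conditioning shows that the limits in (11) and (12) also hold unconditionally.

**Step 4: Conclusion.** Take $y=\sqrt m+2$ in (12). By (10), with probability tending to one, both $|\hat{\mathcal D}|$ and $|Z+b/a_n|$ stay below $a_n-1$ on $H$. For each $z$, this is eventually less than $c_n+z/a_n$. On $E\setminus H$, the two processes differ by $o_p(1/a_n)$. Since the limit in (11) is continuous in $z$, part (a) follows.

Under the condition of (b), choose $\theta$ so close to $1/2$ that $nB^{-\lambda}\to0$. Then $I$ is empty with probability tending to one. With $\tilde s$ in place of $\hat s$, the denominator in (9) becomes $1+o_p(1/\log n)$. Hence $\hat{\mathcal D}=Z+b/a_n+o_p(1/a_n)$ on all of $E$, and (11) proves (b). ∎

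## REFERENCES

Albin, J. M. P., and H. Choi. 2010. A New Proof of an Old Result by Pickands. *Electronic Communications in Probability* 15: 339–345.

arXiv:2612.20356. 2026. Cramér-Type Gaussian and Bootstrap Approximations for Maxima of Self-Normalized Sums. Preprint.

Bickel, P. J., and M. Rosenblatt. 1973. On Some Global Measures of the Deviations of Density Function Estimates. *The Annals of Statistics* 1: 1071–1095.

Breeden, D., and R. Litzenberger. 1978. Prices of State-Contingent Claims Implicit in Option Prices. *The Journal of Business* 51: 621–651.

Carroll, R., D. Ruppert, and A. Welsh. 1998. Local Estimating Equations. *Journal of the American Statistical Association* 93: 214–227.

Chatterjee, S. 2005. A Simple Invariance Theorem. arXiv:math/0508213.

Chernozhukov, V., D. Chetverikov, and K. Kato. 2013. Gaussian Approximations and Multiplier Bootstrap for Maxima of Sums of High-Dimensional Random Vectors. *The Annals of Statistics* 41: 2786–2819.

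Chernozhukov, V., D. Chetverikov, and K. Kato. 2014. Gaussian Approximation of Suprema of Empirical Processes. *The Annals of Statistics* 42: 1564–1597.

Claeskens, G., and I. Van Keilegom. 2003. Bootstrap Confidence Bands for Regression Curves and Their Derivatives. *The Annals of Statistics* 31: 1852–1884.

Dieker, A. B., and B. Yakir. 2014. On Asymptotic Constants in the Theory of Extremes for Gaussian Processes. *Bernoulli* 20: 1600–1619.

Härdle, W. K., Y. Okhrin, and W. Wang. 2015. Uniform Confidence Bands for Pricing Kernels. *Journal of Financial Econometrics* 13: 376–413.

Jing, B.-Y., Q.-M. Shao, and Q. Wang. 2003. Self-Normalized Cramér-Type Large Deviations for Independent Random Variables. *The Annals of Probability* 31: 2167–2215.

Kim, D., and C. Choi. 2026. Simultaneous Inference for Additive Regression. arXiv:2610.41442.

Leadbetter, M. R., G. Lindgren, and H. Rootzén. 1983. *Extremes and Related Properties of Random Sequences and Processes*. New York: Springer.

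Lindeberg, J. W. 1922. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift* 15: 211–225.

Liu, W., and W. B. Wu. 2010. Simultaneous Nonparametric Inference of Time Series. *The Annals of Statistics* 38: 2388–2421.

Pickands, J. 1969. Upcrossing Probabilities for Stationary Gaussian Processes. *Transactions of the American Mathematical Society* 145: 51–73.
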